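\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\RR}{\mathbb R}
\newcommand{\EX}{\mathbb E}
\newcommand{\KK}{\mathcal K}
\newcommand{\Bc}{B_{\mathrm{cut}}}
\newcommand{\Bs}{B_{\mathrm{spec}}}
\DeclareMathOperator*{\avg}{avg}

\title{Sharp Thresholds for Subquadratic Cut and Spectral Sketches of Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kapralov, Krauthgamer, Tardos and Yoshida [STOC'21] used Ruzsa--Szemer\'edi graphs to bound from below the number of bits needed to approximate all cuts of a hypergraph within a factor close to $1$. We ask how this number depends on the approximation factor $\alpha$. We find a phase transition, which occurs at different points for cuts and for the spectral energy.

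Fix $\alpha$, and consider $n$-vertex hypergraphs with hyperedges of any size and weights in $[1,2^n]$. All cuts can be $\alpha$-approximated from $o(n^2)$ bits if $\alpha>2$, whereas $\Omega(n^2)$ bits are necessary if $\alpha<2$. The energy of all vectors can be $\alpha$-approximated from $o(n^2)$ bits if $\alpha>4$, whereas $\Omega(n^2)$ bits are necessary if $\alpha<4$. In particular, for $2<\alpha<4$, spectral sketches are asymptotically larger than cut sketches. The best previous upper bound, for any constant $\alpha$, was $O(n^2\log n)$.

Above the thresholds we save a power of $\log^* n$. The saving cannot be polynomial, since $n^{2-o(1)}$ bits are necessary for every $\alpha=n^{o(1)}$. Our bounds concern space only, and the threshold values themselves are left open.
\end{abstract}

\section{Introduction}

A sketch is a short bit string from which a family of queries about a large object can be answered approximately. For cuts and Laplacians, the usual way to obtain a sketch is to write down a sparsifier. We study when one can do better.

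\paragraph{Graphs.}
A graph on $n$ vertices has a spectral sparsifier with $O(n/\epsilon^2)$ edges~\cite{BSS}. For polynomially bounded weights, this gives a $(1\pm\epsilon)$-sketch of $O(n\log n/\epsilon^2)$ bits. The bound is optimal even if only cuts are queried~\cite{CKST}, so cut and spectral sketches cost the same.

\paragraph{Hypergraphs.}
The \emph{energy} of $x\in\RR^V$ in a hypergraph $G=(V,E,w)$ is
\[
Q_G(x)=\sum_{e\in E}w_e\max_{u,v\in e}(x_u-x_v)^2 ,
\]
and $Q_G(1_S)$ is the weight of the hyperedges cut by $S$. At constant error, $O(n\log n)$ hyperedges suffice to preserve all cuts~\cite{CKN}, and even the whole energy~\cite{LZ}. A single hyperedge may take $n$ bits, however, so the resulting sketches have $O(n^2\log n)$ bits.

Kapralov, Krauthgamer, Tardos and Yoshida~\cite{KKTY} asked whether some other data structure could avoid paying for the size $r$ of the hyperedges, and use $o(nr)$ bits. They showed that it cannot when $r=n^{O(1/\log\log n)}$ and the error is a small constant. For larger $r$ they obtained $nr/2^{O(\sqrt{\log n})}$ bits, at subconstant error. Both proofs use Ruzsa--Szemer\'edi graphs. Such graphs cannot have linearly many induced matchings of linear size, so this method cannot give $\Omega(n^2)$. One may wonder whether that limit reflects a property of hypergraphs, at least when the approximation is coarse.

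\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering For which approximation factors can every hypergraph be compressed into $o(n^2)$ bits? Is the answer the same for cuts and for the energy?}}
\end{center}

\subsection{Results}

Input hypergraphs have vertex set $V=[n]$, distinct hyperedges of arbitrary sizes, and weights in $[1,2^n]$. An \emph{$\alpha$-spectral sketch} with $k$ bits consists of two functions, \textsc{Encode} with values in $\{0,1\}^k$ and \textsc{Decode}, such that for every input $G$,
\[
\forall x\in\RR^V,\qquad Q_G(x)\le \textsc{Decode}(\textsc{Encode}(G),x)\le\alpha\, Q_G(x).
\]
An \emph{$\alpha$-cut sketch} needs to satisfy this only for $x\in\{0,1\}^V$. Let $\Bs(n,\alpha)$ and $\Bc(n,\alpha)$ be the least possible values of $k$. A relative error of $\pm\epsilon$ corresponds to $\alpha=(1+\epsilon)/(1-\epsilon)$.

\paragraph{Subquadratic sketches.}
Our main result is that a constant factor suffices to go below $n^2$.

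\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ such that
\begin{align*}
\Bc(n,\alpha)&=O_\alpha\big(n^2/(\log^* n)^{c}\big)\quad\text{for every fixed }\alpha>2,\\
\Bs(n,\alpha)&=O_\alpha\big(n^2/(\log^* n)^{c}\big)\quad\text{for every fixed }\alpha>4.
\end{align*}
\end{theorem}

\paragraph{Bit-complexity lower bounds.}
Neither constant can be lowered.

\begin{theorem}\label{thm:lower}
Let $3\le r\le n/4$. For fixed $\alpha<2$, every $\alpha$-cut sketch needs $\Omega_\alpha(nr)$ bits. For fixed $\alpha<4$, every $\alpha$-spectral sketch needs $\Omega_\alpha(nr)$ bits. Both bounds hold even for unweighted $r$-uniform inputs.
\end{theorem}

Taking $r=\lfloor n/4\rfloor$ locates the two thresholds (see Table~\ref{tab}). It also separates the two problems: with relative error $\pm1/2$, for example, cuts take $o(n^2)$ bits and the energy takes $\Omega(n^2)$. We know of no earlier separation between these two bit complexities.

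The hard instances also show that the sketch of Theorem~\ref{thm:upper} cannot be a reweighted subhypergraph. Each of their hyperedges contains a vertex of degree one, so a sparsifier of any quality must retain all of them.

Ruzsa--Szemer\'edi graphs play no role in Theorem~\ref{thm:lower}. They enter above the thresholds, where they limit the possible saving.

\begin{theorem}\label{thm:large}
For every $\gamma>0$ there is $c_\gamma>0$ such that $\Bc(n,n^{c_\gamma})\ge n^{2-\gamma}$ for all large $n$, even for unweighted inputs. Hence $\Bs(n,\alpha)\ge\Bc(n,\alpha)\ge n^{2-o(1)}$ whenever $\alpha=n^{o(1)}$.
\end{theorem}

\begin{table}[t]
\centering
\caption{Bits needed for a fixed approximation factor $\alpha$.}\label{tab}
\begin{tabular}{lll}
\toprule
factor & cut sketches & spectral sketches\\
\midrule
$1<\alpha<2$ & $\Omega(n^2)$ & $\Omega(n^2)$\\
$2<\alpha<4$ & $o(n^2)$ and $n^{2-o(1)}$ & $\Omega(n^2)$\\
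$\alpha>4$ & $o(n^2)$ and $n^{2-o(1)}$ & $o(n^2)$ and $n^{2-o(1)}$\\
\midrule
previous upper bound, all $\alpha>1$ & $O(n^2\log n)$ \cite{CKN} & $O(n^2\log n)$ \cite{LZ}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Spectral sparsification of hypergraphs was introduced by Soma and Yoshida~\cite{SY}. Lee~\cite{Lee} and Jambulapati, Liu and Sidford~\cite{JLS} achieved $O(\epsilon^{-2}n\log n\log r)$ hyperedges, and Liu and Zhang~\cite{LZ} removed the factor $\log r$. Khanna, Putterman and Sudan~\cite{KPS} extended the lower bound of~\cite{KKTY} to directed hypergraphs. Kenneth and Krauthgamer~\cite{KK} showed that, for certain other splitting functions, an encoding can be much shorter than any reweighted subhypergraph.

The closest lower bounds are those of Liberty, Mitzenmacher, Thaler and Ullman~\cite{LMTU} for itemset frequencies, and of Chierichetti et al.~\cite{CGK} for coverage functions. A coverage function is a hypergraph cut function in which one extra vertex belongs to all hyperedges and is never queried. Their bounds therefore already give $\Omega(n^2)$ for cuts at small constant error. Theorem~\ref{thm:lower} adapts the construction of~\cite{CGK}, a matrix placed next to an identity matrix, and uses Kleitman's theorem to reach the sharp constants. (Corollary~11 of~\cite{CGK}, on neighborhood sizes in graphs, is phrased for all constant relative errors below $1$. By Theorem~\ref{thm:upper}, it does not extend beyond $1/3$.) Theorem~\ref{thm:large} combines the induced-matching encoding of~\cite{KKTY} with the graphs of Alon, Moitra and Sudakov~\cite{AMS}.

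Assadi, Behnezhad, Khanna and Li~\cite{ABKL} used the regularity lemma to approximate matchings in $o(n^2)$ space, and that is the model for our use of it. Sampling according to a log-concave measure associated with a norm comes from Jambulapati, Lee, Liu and Sidford~\cite{JLLS}. The proof of Lemma~\ref{lem:sample} uses a volume argument in the spirit of the dual Sudakov inequality~\cite{BLM}, and the self-bounding step of Rudelson~\cite{Rud}.

\subsection{Discussion}

We do not determine $\Bc(n,2)$ or $\Bs(n,4)$, and we make no claims about running time. Above the thresholds there is a wide gap between Theorems~\ref{thm:upper} and~\ref{thm:large}. By the proof of the latter, a better sketch would give a corresponding bound on decompositions of nearly complete graphs into induced matchings. It would also be interesting to know whether directed hypergraphs have a threshold for $o(n^3)$ bits.

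\section{Preliminaries}

We write $h$ for the binary entropy function. Logarithms are to base $2$ unless written $\ln$. The notation $a=b\pm\delta$ means $|a-b|\le\delta$.

\subsection{Hypergraphs and Sketches}

The \emph{range} of $x$ on $A\subseteq V$ is $R_x(A)=\max_{u,v\in A}(x_u-x_v)$, with $R_x(\emptyset)=0$. It is a seminorm in $x$ and is monotone in $A$. We have $Q_G(x)=\sum_e w_eR_x(e)^2$, and we omit $G$ when it is clear. We call $\textsc{Encode}(G)$ the \emph{label} of $G$.

\begin{observation}\label{obs:label}
A labeling is the encoder of an $\alpha$-spectral sketch if and only if $Q_{G_1}(x)\le\alpha Q_{G_2}(x)$ for all $x$, whenever $G_1$ and $G_2$ have the same label. The same holds for cut sketches, with $x\in\{0,1\}^V$.
\end{observation}

Necessity is immediate. For sufficiency, let the decoder return the supremum of $Q_G(x)$ over all inputs $G$ with the given label.

Fix $0<\epsilon\le1/10$. A hypergraph is \emph{reduced} if it has $m\le n\log^3n$ hyperedges, all of size at least two, and its weights are powers of $1+\epsilon$ in $[\epsilon/m,4^{n+1}]$. Such a weight takes $O_\epsilon(\log n)$ bits.

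\begin{lemma}\label{lem:reduce}
If $n$ is large in terms of $\epsilon$, every input $G$ has a reduced hypergraph $\widetilde G$ with $(1-\epsilon)Q_G\le Q_{\widetilde G}\le(1+4\epsilon)Q_G$.
\end{lemma}
\begin{proof}
By~\cite{Lee,JLS}, $G$ has a reweighted subhypergraph with $m=O(\epsilon^{-2}n\log^2n)$ hyperedges and energy within $(1\pm\epsilon)Q_G$. Discard hyperedges of size less than two. Evaluating a cut through a hyperedge shows that its new weight is at most $(1+\epsilon)4^n$. Raise every weight to at least $\epsilon/m$. This adds at most $\epsilon Q_G(x)$, because $R_x(e)^2\le Q_G(x)$ for each $e\in E$. Finally, round the weights up to powers of $1+\epsilon$.
\end{proof}

\subsection{Regular Partitions}

Let $\Gamma\subseteq X\times Y$ be a bipartite graph between finite probability spaces $(X,\mu)$ and $(Y,\nu)$. The \emph{density} of a pair of subsets is the fraction of its product measure that lies in $\Gamma$. A pair $(X',Y')$ is \emph{$\delta$-regular} if, for all subsets $X''\subseteq X'$ and $Y''\subseteq Y'$ of relative measure at least $\delta$, the densities of $(X'',Y'')$ and $(X',Y')$ differ by at most $\delta$.

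\begin{theorem}[Regularity lemma~\cite{Sze}; see also~\cite{Tao}]\label{thm:reg}
For every $0<\delta\le 1/2$ there are partitions of $X$ and $Y$, each with at most $\mathrm{tower}(O(\delta^{-5}))$ parts, such that the pairs of parts that are not $\delta$-regular have total product measure at most $\delta$.
\end{theorem}

The parts need not have equal measure. The usual proof applies with vertex weights: while the conclusion fails, refining by the witnesses of irregularity raises the mean square density by $\delta^5$.

\section{Technical Overview}

\paragraph{Splitting hyperedges.}
Write each hyperedge as a union $e=e'\cup e''$ of two intersecting sets. Then $R_x(e')^2+R_x(e'')^2$ lies between $\frac12R_x(e)^2$ and $2R_x(e)^2$. For cuts, the lower bound improves to $R_x(e)^2$. The factors $4$ and $2$ come from these two intervals. It remains to find a split for which both halves can be sketched accurately in $o(n^2)$ bits.

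Suppose first that there are $O(n)$ hyperedges and that additive error is acceptable. Apply the regularity lemma to the incidence graph, put the incidences of dense regular pairs into $e'$, and put the others into $e''$. The sets $e''$ have total size $o(n^2)$ and can be stored. For almost every $e$, the range of $x$ on $e'$ is attained among the few highest and lowest vertices of the parts. The energy of the sets $e'$ thus depends essentially on $o(n)$ coordinates, and a sample of $o(n)$ hyperedges estimates it.

\paragraph{General hypergraphs.}
We need multiplicative error, with weights at many scales. Moreover, the regularity lemma saves so little that we cannot afford even a $\log\log n$ factor, while the sparsifier we start from has $n\,\mathrm{polylog}\,n$ hyperedges.

We therefore reveal each hyperedge gradually, through nested \emph{cores} $e_j$ of size $O(n/2^j)$. The smallest cores are stored outright. Section~\ref{sec:core} chooses the cores so that the vertices outside them have total sensitivity $O(2^j)$. This allows us to truncate the normalized energies at $T\approx2^j$ when passing from $e_j$ to $e_{j-1}$. Section~\ref{sec:sample} shows that about $nT^{3/4}$ samples estimate such truncated energies. A sampled core takes about $nj/2^j$ bits, so the cost decays geometrically in $j$. Only the last step, from a core to the entire hyperedge, needs regularity (Section~\ref{sec:sketch}).

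\paragraph{Lower bounds.}
A short label leaves many possibilities for the set of hyperedges containing some vertex, and two of these are nearly complementary. Using vertices of degree one, a query can match the first possibility and oppose the second. This nearly doubles a cut, or doubles almost all the ranges (Section~\ref{sec:lower}).

\section{Cores of Hyperedges}\label{sec:core}

Let $J=\lfloor\frac15\log n\rfloor$.

\begin{lemma}\label{lem:core}
Let $G$ be reduced and let $n$ be large. There are a set $Z\subseteq V$, chains $e\cap Z\subseteq e_J\subseteq\dots\subseteq e_1\subseteq e$ for all $e\in E$, and numbers $\sigma_{e,j}\ge0$, such that for $1\le j\le J$:
\begin{enumerate}
\item $|Z|\le2n^{3/4}$ and $|e_j|\le2n/2^j$. If $e\cap Z=\emptyset$ then $e_J=e$.
\item $\sum_e\sigma_{e,j}\le4\cdot2^j$.
\item Call $(A,A')$ a \emph{$j$-step} of $e$ if $e\cap Z\subseteq A\subseteq A'\subseteq A\cup(e\setminus e_j)$. Every $j$-step satisfies
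\[
\forall x\in\RR^V,\qquad w_e\big(R_x(A')-R_x(A)\big)^2\le4\sigma_{e,j}Q(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put each vertex in $Z$ independently with probability $n^{-1/4}$. With positive probability, $|Z|\le2n^{3/4}$ and $Z$ meets every intersection $e\cap f$ of size at least $\sqrt n$, including those with $e=f$. Fix such a $Z$. Write $e\sim f$ if $e\cap f\cap Z\ne\emptyset$. For $v\in e$, define
\[
D(e,v)=\sum_{f:\ v\in f,\ f\sim e}w_f .
\]
Order the vertices of $e$ by nondecreasing $D(e,v)$. For each $j$, let $P_{e,j}$ consist of the first $r_j=\lceil n/2^j\rceil\ge n^{4/5}$ of them, or of all of them if $|e|\le r_j$. Set $e_j=(e\cap Z)\cup P_{e,j}$. Guarantee~1 follows, since a hyperedge that misses $Z$ has fewer than $\sqrt n$ vertices.

Fix $j$ and drop it from $r_j$, $P_{e,j}$ and $\sigma_{e,j}$. If $|e|\le r$, set $\sigma_e=0$. Such a hyperedge has only steps with $A'=A$. Otherwise, let $D_e$ be the value of $D(e,\cdot)$ at the $r$-th vertex, and set $\sigma_e=w_e/D_e$. Here $D_e\ge w_e$ because $e\sim e$.

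Suppose that $v\in e\setminus e_j$ and that $x_v$ is at distance $y$ from the interval spanned by the values of $x$ on $e\cap Z$. Every $f$ counted in $D(e,v)$ contains both $v$ and a vertex of $e\cap Z$, so $R_x(f)\ge y$. Hence $Q(x)\ge D(e,v)y^2\ge D_ey^2$. A $j$-step therefore extends the range by at most $\sqrt{Q(x)/D_e}$ at each end, which is Guarantee~3.

For Guarantee~2, restrict all sums to hyperedges of size greater than $r$, and let $s=\sum_e\sigma_e$. By Cauchy--Schwarz,
\[
\frac{(rs)^2}{n}\le\sum_{v\in V}\Big(\sum_{e:\,v\in P_e}\sigma_e\Big)^2=\sum_{e,f}\sigma_e\sigma_f|P_e\cap P_f| .
\]
The pairs with $e\not\sim f$ contribute at most $\sqrt n\,s^2$. The pairs with $e\sim f$ and $D_f\ge D_e$ contribute at most
\[
\sum_e\sigma_e\sum_{v\in P_e}\ \sum_{f:\ v\in f,\ f\sim e}\frac{w_f}{D_e}
\le\sum_e\sigma_e\sum_{v\in P_e}\frac{D(e,v)}{D_e}\le rs .
\]
By symmetry, $r^2s^2/n\le2rs+\sqrt n\,s^2$. As $\sqrt n\le r^2/(2n)$, we get $s\le4n/r\le4\cdot2^j$.
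\end{proof}

\section{Sampling Truncated Energies}\label{sec:sample}

The following lemma loses no logarithmic factors. Part~(a) is for low dimension. The point of part~(b) is that the exponent of $T$ is less than one.

\begin{lemma}\label{lem:sample}
Let $\KK$ be an origin-symmetric convex body of dimension $d$, and let $X$ be uniform in $\KK$. Let $\pi$ be a distribution on a finite set $E$, and let $(N_e)_{e\in E}$ be seminorms with $\EX_{e\sim\pi}N_e(x)^2\le1$ for all $x\in\KK$. For $T\ge1$, put $f_x(e)=\min\{N_e(x)^2,T\}$. Let $\mathcal S$ be a list of $k$ independent samples from $\pi$, and let
\[
\Delta=\sup_{x\in\KK}\Big|\avg_{e\in\mathcal S}f_x(e)-\EX_{e\sim\pi}f_x(e)\Big| .
\]
\begin{enumerate}
\item[(a)] $\EX\Delta=O\big(T\sqrt{(d+1)/k}\big)$.
\item[(b)] Suppose that $\EX_XN_e(X)^2\le4$ for every $e$, and that $d\le n$, $T\le n^2$ and $k\ge nT^{3/4}$. Then $\EX\Delta=O\big(\sqrt{nT^{3/4}/k}\big)$.
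\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\mathcal S$ for the moment. For $q\in\{2,4\}$ write $\|g\|_q=(\avg_{e\in\mathcal S}|g(e)|^q)^{1/q}$. Define the seminorm $|z|_q=\|e\mapsto N_e(z)\|_q$, and let $Y_q=\EX_X|X|_q$.

We first show that, for every $t>0$, the body $\KK$ has a $t$-net in $|\cdot|_q$ of size at most $2\exp(4dY_q/t)$. This is trivial if $Y_q=0$. Otherwise, by Markov's inequality, $\KK'=\{z\in\KK:|z|_q\le2Y_q\}$ has at least half the volume of $\KK$. Let $\lambda=t/(4Y_q)$. If points $x_i\in\KK$ are pairwise more than $t$ apart, then the sets $x_i+\lambda\KK'$ are disjoint and lie in $(1+\lambda)\KK$. So there are at most $2(1+1/\lambda)^d$ such points, and a maximal collection is the required net.

Let $\rho=\sup_{x\in\KK}\|f_x\|_2$, and suppose that $\|f_x-f_y\|_2\le L|x-y|_q$ on $\KK$. The quantities $\rho$ and $L$ may depend on $\mathcal S$. Inserting the net bound into Theorem~\ref{thm:dudley} gives
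\begin{equation}\label{eq:dudley}
\EX\Delta\le\frac{O(1)}{\sqrt k}\,\EX\int_0^\rho\sqrt{\ln4+4dLY_q/t}\;dt\le\frac{O(1)}{\sqrt k}\,\EX\Big[\rho+\sqrt{dLY_q\rho}\Big].
\end{equation}
To find $L$, note that $\sqrt{f_x(e)}=\min\{N_e(x),\sqrt T\}$, and so
\begin{equation}\label{eq:lip}
|f_x(e)-f_y(e)|\le\big(\sqrt{f_x(e)}+\sqrt{f_y(e)}\big)N_e(x-y).
\end{equation}

For~(a), take $q=2$. We have $\rho\le T$, and~\eqref{eq:lip} allows $L=2\sqrt T$. Also $\EX Y_2^2\le\EX_X\EX_{e\sim\pi}N_e(X)^2\le1$. Substituting into~\eqref{eq:dudley} proves~(a).

For~(b), take $q=4$. Let $\Lambda=\sup_{x\in\KK}\avg_{e\in\mathcal S}f_x(e)$, so that $\Lambda\le\min\{T,1+\Delta\}$. Since $f_x^2\le Tf_x$, we have $\rho\le(T\Lambda)^{1/2}$ and $\|\sqrt{f_x}\|_4\le(T\Lambda)^{1/4}$. By~\eqref{eq:lip} and H\"older's inequality, we may take $L=2(T\Lambda)^{1/4}$. Moreover $(T\Lambda)^{1/8}\le T^{1/4}\le\sqrt n$. The bracket in~\eqref{eq:dudley} is therefore
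\[
O\big(\sqrt n\,(T\Lambda)^{3/8}(1+\sqrt{Y_4})\big)\le O\big(\sqrt n\,T^{3/8}(1+\Delta)^{1/2}(1+\sqrt{Y_4})\big).
\]
Theorem~\ref{thm:borell} gives $\EX Y_4^4\le\EX_{e\sim\pi}\EX_XN_e(X)^4=O(1)$. Put $u=\sqrt{nT^{3/4}/k}\le1$. By Cauchy--Schwarz, $\EX\Delta\le O(u)\sqrt{1+\EX\Delta}$. Since $\EX\Delta$ is finite, this implies first $\EX\Delta=O(1)$ and then $\EX\Delta=O(u)$.
\end{proof}

\section{Subquadratic Sketches of Hypergraphs}\label{sec:sketch}

Theorem~\ref{thm:upper} is derived in Section~\ref{sec:final} from the following statement. Throughout this section, $n$ is sufficiently large in terms of $\epsilon$. Constants hidden in $O(\cdot)$ are absolute, while those in $O_\epsilon(\cdot)$ may depend on $\epsilon$.

\begin{theorem}\label{thm:split}
Every reduced hypergraph can be given a label of $O_\epsilon(n^2/(\log^*n)^{1/360})$ bits, together with a split $e=e'\cup e''$ of each hyperedge in which $e'\cap e''\ne\emptyset$ or $e'=\emptyset$, such that the following holds. The label alone determines a function $F:\RR^V\to\RR$ with
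\[
F(x)=\sum_{e\in E}w_e\big(R_x(e')^2+R_x(e'')^2\big)\pm O(\epsilon)\qquad\text{whenever }Q(x)\le1 .
\]
\end{theorem}

\subsection{Construction}

We may assume $E\neq\emptyset$. Take $Z$, the cores $e_j$ and the numbers $\sigma_{e,j}$ from Lemma~\ref{lem:core}. Set
\[
\ell=\Big\lfloor\frac{\log\log^*n}{18}\Big\rfloor,\qquad\delta=2^{-3\ell},\qquad\epsilon_j=\epsilon\,2^{-j/20},\qquad T_j=\frac{64\cdot2^j}{\epsilon_j^2}=\frac{64\cdot2^{1.1j}}{\epsilon^2}.
\]
The index $j$ ranges over $\ell,\dots,J$. Note that $\sum_j\epsilon_j\le30\epsilon$ and $T_j\le n^2$.

\paragraph{Distributions.}
The vectors of energy zero are those that are constant on every hyperedge. Adding one of them to $x$ does not change $R_x(A)$ for any $A\subseteq e\in E$. Let $\KK$ be the set of vectors orthogonal to all of them and satisfying $Q(x)\le1$. It is an origin-symmetric convex body in its span. Any statement about these ranges that holds on $\KK$ holds whenever $Q(x)\le1$.

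Let $X$ be uniform in $\KK$ and put $\tau_e=\EX\,w_eR_X(e)^2$, so that $\sum_e\tau_e\le1$. For each $j$, choose a distribution $\pi_j$ on $E$ whose values are positive multiples of $1/(2m)$ and satisfy
\begin{equation}\label{eq:pi}
\pi_j(e)\ge\frac{\tau_e}4+\frac{\sigma_{e,j}}{16\cdot2^j}.
\end{equation}
This is possible because the right-hand sides sum to at most $1/2$, and rounding them up adds at most $1/2$. Write $\EX_j$ for expectation over $e\sim\pi_j$. For $A\subseteq e$, define
\[
f_j(e,A,x)=\min\Big\{\frac{w_eR_x(A)^2}{\pi_j(e)},\ T_j\Big\}.
\]

\paragraph{The split.}
Apply Theorem~\ref{thm:reg} to $\Gamma=\{(e,v):v\in e\setminus e_\ell\}$, with the measure $\pi_\ell$ on $E$ and the uniform measure on $V$. Since $\delta^{-5}\le(\log^*n)^{5/6}$, each partition has at most $\log n$ parts. Call a pair of parts \emph{dense} if it is $\delta$-regular and has density greater than $\delta$. Let $\mathrm{dense}(e)$ be the set of $v\in e\setminus e_\ell$ for which $(e,v)$ lies in a dense pair. Define
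\[
e'=(e\cap Z)\cup\mathrm{dense}(e),\qquad e''=e\setminus\mathrm{dense}(e).
\]
Both sets contain $e\cap Z$. If $e\cap Z=\emptyset$, then $e_\ell=e$ and so $e'=\emptyset$. Thus the split has the required form.

Put $A_{e,j}=e_j$ for $\ell\le j\le J$, and $A_{e,\ell-1}=e''$. Then $(A_{e,j},A_{e,j-1})$ is a $j$-step of $e$, and $(e\cap Z,e')$ is an $\ell$-step. The incidences of $\Gamma$ outside dense pairs have measure at most $2\delta$, so $\EX_\ell|e''\setminus e_\ell|\le2\delta n$. Together with Guarantee~1, this gives
\begin{equation}\label{eq:size}
\EX_j|A_{e,j-1}|\le4n/2^j\qquad(\ell\le j\le J).
\end{equation}

\paragraph{The label.}
The label has three components.
\begin{enumerate}
\item The set $Z$, the partition of $V$, and for each hyperedge its weight, its core $e_J$ and the numbers $\pi_j(e)$.
\item For each $j$, a list $\mathcal S_j$ of hyperedges, each given by its index and the sets $A_{e,j}$ and $A_{e,j-1}$.
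\item A list $\mathcal S'$ of hyperedges, each given by its index and the set $e'$.
\end{enumerate}
The lists are supplied by Claims~\ref{cl:sparse} and~\ref{cl:dense} below.

\paragraph{The estimator.}
The \emph{top set} of a part $U$ of $V$ consists of the $\lceil\delta|U|\rceil$ vertices of $U$ with the largest values of $x$, with ties broken by index. The \emph{bottom set} is defined in the same way with the smallest values. Let $W(x)$ be the union of $Z$ and all top and bottom sets. Then $|W(x)|\le2\delta n+2\log n+|Z|\le3\delta n$. Define $F=F'+F''$ by
\begin{align*}
F'(x)&=\sum_ew_eR_x(e\cap Z)^2-\EX_\ell f_\ell(e,e\cap Z,x)+\avg_{e\in\mathcal S'}f_\ell(e,e'\cap W(x),x),\\
F''(x)&=\sum_ew_eR_x(e_J)^2+\sum_{j=\ell}^J\avg_{e\in\mathcal S_j}\big[f_j(e,A_{e,j-1},x)-f_j(e,A_{e,j},x)\big].
\end{align*}
The label determines $F$, since $e\cap Z=e_J\cap Z$.

\subsection{Correctness}

We use four claims. The first says that truncation hardly changes the energy added by a step.

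\begin{claim}\label{cl:trunc}
Let $(A_e,A'_e)$ be a $j$-step of $e$ for each $e\in E$. If $Q(x)\le1$, then
\[
\EX_j\big[f_j(e,A_e',x)-f_j(e,A_e,x)\big]=\sum_ew_e\big(R_x(A'_e)^2-R_x(A_e)^2\big)\pm2\epsilon_j .
\]
\end{claim}

The second provides the samples for the sets $e''$.

\begin{claim}\label{cl:sparse}
For each $j$ there is a list $\mathcal S_j$, taking $O_\epsilon(n^2j\,2^{-0.075j})$ bits, such that for $i\in\{j-1,j\}$ and all $x$ with $Q(x)\le1$,
\[
\avg_{e\in\mathcal S_j}f_j(e,A_{e,i},x)=\EX_jf_j(e,A_{e,i},x)\pm O(\epsilon_j).
\]
\end{claim}

The last two handle the sets $e'$.

\begin{claim}\label{cl:extreme}
For every $x\in\RR^V$, we have $\Pr_{e\sim\pi_\ell}\big[R_x(e'\cap W(x))\ne R_x(e')\big]\le2\delta$.
\end{claim}

\begin{claim}\label{cl:dense}
There is a list $\mathcal S'$, taking $O_\epsilon(n^2\ell\,2^{-0.8\ell})$ bits, such that for all $W\subseteq V$ with $|W|\le3\delta n$ and all $x$ with $Q(x)\le1$,
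\[
\avg_{e\in\mathcal S'}f_\ell(e,e'\cap W,x)=\EX_\ell f_\ell(e,e'\cap W,x)\pm O(\epsilon).
\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
The first component of the label takes $O_\epsilon(n^{9/5}\log^4n)$ bits. By Claims~\ref{cl:sparse} and~\ref{cl:dense}, the lists take $O_\epsilon(n^22^{-\ell/20})=O_\epsilon(n^2/(\log^*n)^{1/360})$ bits in total.

Let $Q(x)\le1$. By Claims~\ref{cl:trunc} and~\ref{cl:sparse}, the $j$-th average in $F''(x)$ equals
\[
\sum_ew_e\big(R_x(A_{e,j-1})^2-R_x(A_{e,j})^2\big)\pm O(\epsilon_j).
\]
The sum over $j$ telescopes, so $F''(x)=\sum_ew_eR_x(e'')^2\pm O(\epsilon)$.

By Claims~\ref{cl:extreme} and~\ref{cl:dense}, the average in $F'(x)$ equals $\EX_\ell f_\ell(e,e',x)\pm(2\delta T_\ell+O(\epsilon))$. Here $2\delta T_\ell=128\epsilon^{-2}2^{-1.9\ell}\le\epsilon$. Applying Claim~\ref{cl:trunc} to the steps $(e\cap Z,e')$ now gives $F'(x)=\sum_ew_eR_x(e')^2\pm O(\epsilon)$.
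\end{proof}

\subsection{Proofs of Claims~\ref{cl:trunc}, \ref{cl:sparse}, \ref{cl:extreme}, and~\ref{cl:dense}}

\begin{proof}[Proof of Claim~\ref{cl:trunc}]
Let $a_e=\sqrt{w_e/\pi_j(e)}\,R_x(A_e)$ and $b_e=\sqrt{w_e/\pi_j(e)}\,R_x(A'_e)$. By Guarantee~3 and~\eqref{eq:pi},
\[
0\le b_e-a_e\le\sqrt{4\sigma_{e,j}/\pi_j(e)}\le\epsilon_j\sqrt{T_j}.
\]
We compare $b_e^2-a_e^2$ with $\min\{b_e^2,T_j\}-\min\{a_e^2,T_j\}$. If $b_e^2\le T_j$, they are equal. Otherwise both lie between $0$ and $b_e^2-a_e^2\le2b_e\epsilon_j\sqrt{T_j}\le2\epsilon_jb_e^2$. The claim follows because $\EX_jb_e^2\le Q(x)\le1$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:sparse}]
Draw $k_j=\lceil nT_j^{3/4}/\epsilon_j^2\rceil=O_\epsilon(n2^{0.925j})$ independent samples from $\pi_j$. For $i\in\{j-1,j\}$, consider the seminorms $N_e(x)=\sqrt{w_e/\pi_j(e)}\,R_x(A_{e,i})$. They satisfy $\EX_jN_e(x)^2\le1$ on $\KK$, and $\EX_XN_e(X)^2\le\tau_e/\pi_j(e)\le4$. By Lemma~\ref{lem:sample}(b), each of the two uniform errors has expectation $O(\epsilon_j)$.

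A subset of $V$ of size $s$ can be written in $nh(s/n)+O(\log n)$ bits. By~\eqref{eq:size} and the concavity of $h$, one entry of the list takes $O(nj2^{-j})$ bits in expectation. By Markov's inequality, there is an outcome in which both errors and the total length are at most four times their expectations.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:extreme}]
Fix a part $E'$ of $E$. If it belongs to no dense pair, then $e'\subseteq Z\subseteq W(x)$ for all $e\in E'$. Otherwise, among the parts of $V$ that form a dense pair with $E'$, choose the one whose top set $U^*$ has the largest minimum value of $x$. Call this value $q$.

The hyperedges of $E'$ with no $\Gamma$-neighbor in $U^*$ form a set of density zero to $U^*$. By regularity, they have measure less than $\delta\pi_\ell(E')$. Let $e$ be any other hyperedge of $E'$. Then $e'$ contains a vertex of $U^*\subseteq W(x)$, whose value is at least $q$. Every vertex of $e'\setminus W(x)$ lies in a part that forms a dense pair with $E'$, and lies outside the top set of that part. Its value is therefore at most $q$. Thus the maximum of $x$ on $e'$ is attained in $W(x)$.

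The same argument applies to the minimum. Summing over the parts $E'$ proves the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:dense}]
Draw $k=\lceil T_\ell^2h(3\delta)n/\epsilon^2\rceil=O_\epsilon(n\ell\,2^{-0.8\ell})$ independent samples from $\pi_\ell$. Each takes $O(n)$ bits.

Fix $W$. The seminorms $\sqrt{w_e/\pi_\ell(e)}\,R_x(e'\cap W)$ depend only on the restriction of $x$ to $W$. Apply Lemma~\ref{lem:sample}(a) to the projection of $\KK$ onto $\RR^W$, which has dimension at most $3\delta n\le h(3\delta)n$. The uniform error has expectation $O(\epsilon)$.

Changing one sample changes this error by at most $T_\ell/k$. By Theorem~\ref{thm:mcd}, it exceeds its expectation by more than $\epsilon$ with probability at most $\exp(-2k\epsilon^2/T_\ell^2)\le\exp(-2h(3\delta)n)$. There are at most $2^{h(3\delta)n}$ choices of $W$, so some outcome works for all of them.
\end{proof}

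\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:final}

Give an input the label that Theorem~\ref{thm:split} assigns to its reduced hypergraph from Lemma~\ref{lem:reduce}. Consider two inputs with the same label, and let $Q_1,Q_2$ be the energies of their reduced hypergraphs. Let $P_1,P_2$ be the corresponding sums $\sum_ew_e(R_x(e')^2+R_x(e'')^2)$.

Suppose that $Q_1(x)>Q_2(x)$, and rescale $x$ so that $Q_1(x)=1$. Both $P_1(x)$ and $P_2(x)$ are within $O(\epsilon)$ of the same number $F(x)$. Also $P_2(x)\le2Q_2(x)$, because $e',e''\subseteq e$. Hence
\[
Q_2(x)\ge\tfrac12P_1(x)-O(\epsilon).
\]
The form of the split ensures that $R_x(e)\le R_x(e')+R_x(e'')$. So $P_1(x)\ge1/2$, and $Q_2(x)\ge1/4-O(\epsilon)$. If $x$ takes only two values, then $R_x(e)=\max\{R_x(e'),R_x(e'')\}$. In that case $P_1(x)\ge1$, and $Q_2(x)\ge1/2-O(\epsilon)$.

By Lemma~\ref{lem:reduce}, the energies of the two inputs are within a factor $4+O(\epsilon)$ on every vector, and within a factor $2+O(\epsilon)$ on every cut. Choose $\epsilon$ small in terms of $\alpha$, and apply Observation~\ref{obs:label}. \qed

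\section{Lower Bounds}\label{sec:lower}

\subsection{Below the Thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=r-1\ge2$ and $N=n-2t\ge n/2$. The vertices are $u_1,\dots,u_N$, together with $v_i^0$ and $v_i^1$ for $i\in[t]$. For a matrix $M\in\{0,1\}^{t\times N}$, let $G_M$ have the $N$ hyperedges
\[
\{u_j\}\cup\{v_i^{M_{ij}}:i\in[t]\},\qquad j\in[N].
\]
Fix a small $\eta>0$, let $N\ge4/\eta$, and suppose that a sketch uses $k\le\eta^2tN/8$ bits. Some label is shared by at least $2^{tN-k}$ matrices. Among them, some row $i$ takes at least $2^{N-k/t}>2^Ne^{-\eta^2N/8}$ different values. By Theorem~\ref{thm:kleitman}, two matrices $M,M'$ with this label differ in more than $(1-\eta)N$ entries of row $i$.

\emph{Energy.} Give $v_i^1$ the value $1$ and $v_i^0$ the value $-1$. Give each $u_j$ the value of $v_i^{M_{ij}}$, and give all other vertices the value $0$. Every hyperedge of $G_M$ has range $1$. In $G_{M'}$, the $j$-th hyperedge has range $2$ whenever $M_{ij}\ne M'_{ij}$. By Observation~\ref{obs:label}, a spectral sketch must have $\alpha\ge4(1-\eta)$.

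\emph{Cuts.} Let $Y$ and $Y'$ be the supports of row $i$ in $M$ and $M'$. By symmetry, assume $|Y|\le|Y'|$. Then
\[
|Y|\le\tfrac12|Y\triangle Y'|+|Y\cap Y'|\le N-\tfrac12|Y\triangle Y'|\le\tfrac12(1+\eta)N .
\]
Let $S=\{v_i^1\}\cup\{u_j:j\in Y\}$. Since $t\ge2$, every hyperedge has a vertex outside $S$. So $S$ cuts $|Y|$ hyperedges of $G_M$, and $|Y\cup Y'|\ge(1-\eta)N$ hyperedges of $G_{M'}$. A cut sketch must therefore have $\alpha\ge2(1-\eta)/(1+\eta)$.

In each case, a small enough $\eta=\eta(\alpha)$ gives a contradiction. Hence $k>\eta^2tN/8=\Omega_\alpha(nr)$.
\end{proof}

\subsection{Large Approximation Factors}

\begin{theorem}[{\cite[Theorem~2.6]{AMS}}]\label{thm:ams}
For every $0<\gamma'\le1$ there are $0<\beta\le1$ and an integer $C\ge2$ such that the following holds for every large $N$ that is an even power of $C$. There is a graph on $N$ vertices that misses at most $N^{2-\beta}$ edges, and whose edges are partitioned into at most $N^{1+\gamma'}$ induced matchings.
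\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Assume $\gamma\le1$, and take such a graph with $\gamma'=\gamma/2$. Let $P$ be its set of ordered adjacent pairs, so $|P|\ge N^2/2$. For $(a,b)\in P$, let $\phi(a,b)$ be the matching that contains $ab$. Let $\mu_b$ be the number of vertices not adjacent to $b$, including $b$ itself. Then $\sum_b\mu_b\le3N^{2-\beta}$.

Our hypergraphs have one vertex for each matching, one vertex $u_a$ for each vertex $a$ of the graph, and one further vertex $o$. For $M\subseteq P$, let $G_M$ have the hyperedges
\[
e_a=\{o,u_a\}\cup\{\phi(a,b):(a,b)\in M\}.
\]
Suppose that $G_M$ and $G_{M'}$ have the same label in an $\alpha$-cut sketch. Fix $b$, and let
\[
I_b=\{a:(a,b)\in M'\setminus M\},\qquad S=\{\phi(a,b):a\in I_b\}.
\]
In $G_{M'}$, the set $S$ cuts at least $|I_b|$ hyperedges.

In $G_M$, it cuts no $e_a$ with $a$ adjacent to $b$. Indeed, suppose that $\phi(a,b')=\phi(a',b)$ with $(a,b')\in M$ and $a'\in I_b$. This induced matching covers both $a$ and $b$, so it contains the edge $ab$. Thus $b'=b$ and $a'=a$, which contradicts $(a',b)\notin M$.

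It follows that $|I_b|\le\alpha\mu_b$. Summing over $b$, and then exchanging $M$ and $M'$, gives $|M\triangle M'|\le6\alpha N^{2-\beta}$. If $\alpha\le N^\beta/48$, this is at most $|P|/4$. Each label is then used by at most $2^{h(1/4)|P|}$ of the $2^{|P|}$ sets $M$, so the sketch has $\Omega(N^2)$ bits.

Given $n$, choose the largest admissible $N$ with $3N^{1+\gamma'}\le n$, and pad with isolated vertices. Then $N=\Omega_\gamma(n^{1/(1+\gamma')})$. For large $n$, the bound applies to $\alpha=n^{\beta/3}$ and exceeds $n^{2-\gamma}$.
\end{proof}

\appendix
\section{Technical Lemmas}

We state the standard results used above.

\begin{theorem}[Symmetrization and Dudley's bound; see~\cite{LT}]\label{thm:dudley}
Let $\mathcal F$ be a bounded class of real functions on a finite set, with $0\in\mathcal F$. Let $\mathcal S$ be a list of $k$ independent samples from a distribution $\pi$. In the norm $(\avg_{\mathcal S}f^2)^{1/2}$, let $\rho$ be the supremum of the norms of members of $\mathcal F$, and let $\mathcal N(t)$ be the least size of a $t$-net of $\mathcal F$. Then
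\[
\EX\sup_{f\in\mathcal F}\Big|\avg_{\mathcal S}f-\EX_\pi f\Big|\le\frac{O(1)}{\sqrt k}\,\EX\int_0^\rho\sqrt{\ln(2\mathcal N(t))}\,dt .
\]
\end{theorem}

\begin{theorem}[Borell~\cite{Bor}]\label{thm:borell}
If $X$ is uniform in a convex body and $N$ is a seminorm, then $\EX N(X)^4\le C\,(\EX N(X)^2)^2$ for an absolute constant $C$.
\end{theorem}

\begin{theorem}[McDiarmid~\cite{McD}]\label{thm:mcd}
Let $\Delta$ be a function of $k$ independent random variables that changes by at most $b$ when one of them changes. Then $\Pr[\Delta\ge\EX\Delta+s]\le\exp(-2s^2/(kb^2))$ for all $s>0$.
\end{theorem}

\begin{theorem}[Kleitman~\cite{Kle}]\label{thm:kleitman}
A subset of $\{0,1\}^N$ of Hamming diameter at most $2d<N$, with $d$ an integer, has at most $\sum_{i\le d}\binom Ni$ elements. In particular, if $0<\eta<1$ and $\eta N\ge4$, a subset of diameter at most $(1-\eta)N$ has at most $2^Ne^{-\eta^2N/8}$ elements.
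\end{theorem}

The second statement follows from the first and Hoeffding's inequality, with $d=\lceil(1-\eta)N/2\rceil\le(1/2-\eta/4)N$.

\end{document}
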